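# On the Computational Optimality of Nuclear-norm Matrix Completion When the Embedding Is Hidden

Claude

*Autonomous unpublished manuscript*

*Abstract:* Nuclear-norm penalization is nearly minimax optimal for completing a matrix whose columns are uniformly smooth functions of a hidden embedding. For sparse wavelet expansions, index models and neural networks, regression theory suggests that non-linear methods should do much better. We show that this improvement is available to exhaustive search but not to low-degree polynomial estimators, the standard proxy for efficient algorithms. For every convex function class that is solid in a homogeneous orthonormal basis, nuclear-norm penalization attains the minimax *linear* risk of the corresponding regression problem. Given $N$ binary observations of an $n\times n$ matrix, no estimator of degree up to $n^{3/2}/N$ improves on that risk by more than a constant factor and a parametric term. The boundary $N=n^{3/2}$ is sharp. Analogous bounds hold for Gaussian noise when the rate is faster than $(n/N)^{1/2}$. For ReLU networks with one hidden layer and a $K$-dimensional embedding, exhaustive search has error about $(n/N)^{1/2}$ or less in every dimension, while our matching bounds are of order $(n/N)^{3/(K+3)}$.

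## 1. Introduction

Matrix completion is used to predict ratings, impute measurements and infer missing links. In these applications the rows are often thought to be described by a few hidden coordinates, on which the columns depend non-linearly. One can try to learn this dependence, for example with a neural network (Fan and Cheng, 2018). One can also ignore it and penalize the nuclear norm, as though the matrix had low rank. It is natural to ask how much is lost by the second choice.

More precisely, let $M\in\mathbb R^{n\times p}$ have entries $m_{ij}=f_j(\theta_i)$. The points $\theta_i\in[0,1]^K$ are unobserved, the functions $f_j$ belong to a class $\mathcal F$, and we see $N$ noisy entries. Chatterjee (2015) and Udell and Townsend (2019) showed that such matrices are often close to low rank. For functions with bounded $L$-th derivatives and $n\asymp p$, Xiang et al. (2021) proved that nuclear-norm penalization attains the minimax rate $(n/N)^{2L/(2L+K)}$, up to a logarithm.

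On that class, however, linear smoothers are already rate optimal in ordinary regression. The case for non-linear methods rests on other classes. Wavelet thresholding beats every linear method on spatially inhomogeneous functions (Donoho and Johnstone, 1998). Neural networks avoid a curse of dimensionality that linear methods cannot (Barron, 1993; Parhi and Nowak, 2023). To understand the success of the nuclear norm, we need to know whether these advantages survive when the embedding is hidden.

The answer depends on computation, which we study through low-degree polynomials (Schramm and Wein, 2022). The closest result is that of Luo and Gao (2024). They showed that singular value thresholding is low-degree optimal, up to logarithms, for block models with at most $\sqrt n$ blocks. Thresholds are also known for planted submatrices, spiked matrices, sparse block models and Gaussian mixtures (Sohn and Wein, 2025; Chin et al., 2025; Fu et al., 2026; Carpentier and Verzelen, 2026). These proofs use the explicit form of the signal, and a general function class offers no such form. Bounds that do not depend on the model have been sought for testing by Bangachev and Bresler (2025), who obtained them for several families of block models.

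In this paper we show the following.

1. For a broad family of function classes, nuclear-norm penalization attains the minimax linear risk of Donoho, Liu and MacGibbon (1990).
2. Low-degree estimators cannot improve on this risk.
3. At this level of generality, the second statement holds up to $N=n^{3/2}$, and efficient methods can do better beyond that point.
4. For Besov classes, single-index models and ReLU networks, exhaustive search can be better by a polynomial factor.

Thus, in these examples, hiding the embedding turns the classical gap between linear and non-linear estimation into a gap between efficient and inefficient estimation. The first result is a short consequence of known inequalities. To our knowledge the others are new. The main tool is a lower bound that depends on the distribution of the signal only through a few norms.

## 2. Methods

### 2.1 Problem setup

Let $\mu$ be Lebesgue measure on $[0,1]^K$. For functions, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Let $\mathcal F$ be a class of measurable functions bounded by $1$ in absolute value, which we call *decoders*. We set $m_{ij}=f_j(\theta_i)$ with $f_j\in\mathcal F$. The $\theta_i$ are i.i.d. from an unknown distribution $P$ satisfying

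$$P\le A\mu+\delta_{\theta_0}\quad\text{for some point }\theta_0, \tag{2.1}$$

where $A\ge1$ is fixed. In words, the embedding has a bounded density, except that a group of rows may share one position. Our lower bounds hold a fortiori for arbitrary embeddings.

We observe $(X_t,y_t)$, $t=1,\dots,N$, which are i.i.d. given $M$. Each $X_t$ is uniform over the $np$ matrices with one entry equal to $1$ and all others equal to $0$. Given $X_t$, the response has mean $\langle X_t,M\rangle$. It is either **Gaussian** with variance $1$, or **binary** with values $\pm1$. Write

$$\bar n=n\vee p,\qquad q=\frac N{np},\qquad \varepsilon=\frac{\bar n}N,\qquad \zeta=\begin{cases}1&\text{for Gaussian responses,}\\ q&\text{for binary responses.}\end{cases}$$

Throughout, $\bar n\ge3$, $\bar n\le\kappa(n\wedge p)$ and $\bar n\log^3\bar n\le N\le np$. Positive constants $c,C$ depend only on $\kappa$, on the constants $A,A_1$ in our conditions, and on the fixed parameters of the examples.

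The loss is $\ell(\widetilde M,M)=\|\widetilde M-M\|_F^2/(np)$. We write $\operatorname{Risk}(\widetilde M)$ for the supremum of $\mathrm E\,\ell(\widetilde M,M)$ over $f_1,\dots,f_p\in\mathcal F$ and over $P$ satisfying (2.1).

Like Xiang et al. (2021), we use the estimator of Koltchinskii, Lounici and Tsybakov (2011). It minimizes

$$\frac1{np}\|M'\|_F^2-\Big\langle\frac2N\sum_{t=1}^Ny_tX_t,\,M'\Big\rangle+\lambda\|M'\|_*,\qquad \lambda=\frac{C_0}{\sqrt{N(n\wedge p)}}, \tag{2.2}$$

where $C_0$ is a large absolute constant. Let $\widehat M$ be the minimizer with its entries clipped to $[-1,1]$. It requires one singular value decomposition and no knowledge of $\mathcal F$.

### 2.2 Classes of Decoders and Their Linear Risk

We describe function classes by their coefficients in an orthonormal system.

**Condition 1.** *There are orthonormal functions $\psi_k$ and a set $\mathcal B\subset\ell_2$ such that $\mathcal F=\{\sum_k\beta_k\psi_k:\beta\in\mathcal B\}$, with the series converging pointwise. Moreover:*

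*(i) $\mathcal B$ is convex. It is also solid: if $\beta\in\mathcal B$ and $|\beta'_k|\le|\beta_k|$ for all $k$, then $\beta'\in\mathcal B$.*

*(ii) The system is homogeneous. That is, the indices split into finite groups $I$ with $\sum_{k\in I}\psi_k(\theta)^2\le A|I|$ for all $\theta$, and $\mathcal B$ is invariant under permutations within groups.*

For a uniformly bounded basis, such as the Fourier basis, (ii) holds with groups of size one and places no restriction on $\mathcal B$. For wavelets, the groups are the resolution levels. Condition 1 therefore covers Sobolev ellipsoids, weighted $\ell_1$ balls of Fourier coefficients, Besov bodies, and their anisotropic versions.

Define the *linear risk*

$$R(\varepsilon)=\sup_\nu\sum_k\min\{\mathrm E_\nu\beta_k^2,\ \varepsilon\}, \tag{2.3}$$

where $\nu$ ranges over finitely supported distributions on $\mathcal B$.

To interpret (2.3), suppose that the embedding were known. Each column would then be a regression problem with about $1/\varepsilon$ observations. In the corresponding sequence model, for compact $\mathcal B$, the minimax risk among linear estimators lies between $R(\varepsilon)/2$ and $R(\varepsilon)$ (Donoho, Liu and MacGibbon, 1990). The unrestricted minimax risk can be far smaller. Note that $R(\varepsilon)\le1$, and that $R(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$ whenever $\mathcal F$ is infinite dimensional.

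### 2.3 Low-degree Estimators

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $y_1,\dots,y_N$. The coefficients may depend in any way on $X_1,\dots,X_N$ and on $\mathcal F$.

In many noisy problems, polynomials of logarithmic degree detect a signal whenever the best known efficient algorithms do. A prior under which polynomials of larger degree explain almost none of the signal is thus regarded as evidence of hardness (Schramm and Wein, 2022; Sohn and Wein, 2025). Our lower bounds have this form. They are unconditional statements about polynomials, and their extension to all efficient algorithms is conjectural.

## 3. Consistency

We first record that $\widehat M$ competes with every linear space of functions.

**Lemma 1.** *For any decoders $f_1,\dots,f_p$, any $P$ satisfying (2.1), and any $d$-dimensional space $\mathcal V$ of square-integrable functions,*

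$$\mathrm E\,\ell(\widehat M,M)\le\frac Ap\sum_{j=1}^p\min_{g\in\mathcal V}\|f_j-g\|_2^2+C(d+1)\varepsilon .$$

The space may depend on the decoders. Choosing it well gives the linear risk.

**Theorem 1.** *Under Condition 1, $\operatorname{Risk}(\widehat M)\le C\{R(\varepsilon)+\varepsilon\}$.*

Both proofs are in Appendix A. The linear risk appears because a low-rank approximation uses one space for all columns. A non-linear method would select different basis functions for different columns. The next section concerns whether this can be done without seeing the embedding.

## 4. Computational Lower Bound

Our hard instances spread their energy over many directions, each too weak to be seen in the spectrum of the data. The following condition describes them without reference to a basis.

**Condition 2.** *We have $s\mathcal F\subset\mathcal F$ for $0\le s\le1$. There are numbers $r>0$, $0<B\le1$, $A_1\ge1$, a point $\theta_0$, and a jointly measurable random function $f\in\mathcal F$ such that:*

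*(i) every realization satisfies $f(\theta_0)=0$, $\sup|f|\le B$ and $\|f\|_2^2\le A_1r$;*

*(ii) $\mathrm Ef(\theta)^2\le A_1r$ for all $\theta$, and $\mathrm E\|f\|_2^2\ge r/A_1$;*

*(iii) $\mathrm E\langle f,g\rangle^2\le A_1\varepsilon\|g\|_2^2$ for all $g\in L^2(\mu)$.*

**Theorem 2.** *Suppose Condition 2 holds. For $D\ge1$ let*

$$r_D=\min\Big\{r,\ \frac r{\zeta D^2B^2},\ \frac1D\sqrt{\frac\varepsilon\zeta}\Big\}.$$

*There are a distribution $P$ satisfying (2.1) and a distribution for i.i.d. decoders in $\mathcal F$ under which*

$$\mathrm E\,\ell(0,M)\ge c\,r_D\qquad\text{and}\qquad \mathrm E\,\ell(\widetilde M,M)\ge\mathrm E\,\ell(0,M)-\varepsilon \tag{4.1}$$

*for every estimator $\widetilde M$ of degree $D$.*

The proof is in Appendix B. By (4.1), no estimator of degree $D$ improves on the zero matrix by more than the parametric rate $\varepsilon$. No rank bound, symmetry or block structure is assumed.

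For binary responses and $1\le D\le n^{3/2}/N$, we have $\zeta D^2\le\kappa$ and $\sqrt{\varepsilon/\zeta}\ge D/\sqrt\kappa$. Since $B\le 1$ and $r\le A_1$, it follows that

$$r_D\ge c\,r\qquad\text{for binary responses and }1\le D\le n^{3/2}/N. \tag{4.2}$$

It remains to find how large $r$ can be. The next lemma, proved in Appendix C, shows that it reaches the linear risk.

**Lemma 2.** *If Condition 1 holds and $R(\varepsilon)\ge2^{10}\varepsilon$, then Condition 2 holds with $r=R(\varepsilon)$, $B=1$ and $A_1=A\vee128$.*

We can now state the main result.

**Theorem 3.** *Suppose Condition 1 holds. Every estimator $\widetilde M$ of degree $D\ge1$ satisfies*

$$\operatorname{Risk}(\widetilde M)\ge c\min\Big\{R(\varepsilon),\ \frac{R(\varepsilon)}{\zeta D^2},\ \frac1D\sqrt{\frac\varepsilon\zeta}\Big\}-\varepsilon. \tag{4.3}$$

*In particular:*

*(a) For binary responses and $D\le n^{3/2}/N$,*

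$$\operatorname{Risk}(\widetilde M)\ge cR(\varepsilon)-\varepsilon,\qquad\text{while}\qquad\operatorname{Risk}(\widehat M)\le C\{R(\varepsilon)+\varepsilon\}.$$

*(b) For either type of response, if $R(\varepsilon)\le\sqrt\varepsilon$, then $\operatorname{Risk}(\widetilde M)\ge cR(\varepsilon)/D^2-\varepsilon$.*

This follows from Theorem 2, Lemma 2 and (4.2). When $R(\varepsilon)<2^{10}\varepsilon$, the lower bounds are trivial for $c\le 2^{-10}$.

Part (a) has no logarithmic loss, and it allows degree $n^\delta$ when $N\le n^{3/2-\delta}$. One estimator with one value of $\lambda$ matches the lower bound on all of these classes simultaneously.

For binary responses, the last term of the minimum in (4.3) is of order $n^{3/2}/(ND)$. This term cannot be removed.

**Theorem 4.** *Let the responses be binary, $n=p$, and $N=\lfloor n^{3/2+\delta}\rfloor$ with fixed $0<\delta\le1/2$. For large $n$ there are a class satisfying Condition 1 with $R(\varepsilon)\ge cn^{-2\delta/3}$, and a polynomial-time estimator whose risk on that class is at most $Cn^{-\delta}\log n$.*

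The proof is in Appendix D. Once $N\gg n^{3/2}$, two typical rows have many observed columns in common. They can then be compared directly, as in the nearest neighbor method of Li et al. (2019).

## 5. Examples

We consider three classes on which non-linear regression is known to help. The last two are handled by Theorem 2 directly, without Condition 1.

**Besov decoders.** Take a sufficiently smooth, compactly supported, periodized wavelet basis $\psi_{lk}$. Level $l$ contains on the order of $2^{lK}$ functions. They are bounded by $C2^{lK/2}$, and at most $C$ of them are non-zero at any point. Fix $1\le\tau<2$ and $L>K/\tau$, and put $L'=L+K/2-K/\tau$, so that $K/2<L'<L$. The class is defined by $\|\beta_{l\cdot}\|_\tau\le c_02^{-lL'}$ for all $l$, with $c_0$ small enough that $|f|\le1$. It measures $L$ derivatives in $L^\tau$ instead of the supremum norm.

**Single-index decoders.** Here $f(\theta)=g(w^T\theta)$, where $w$ is a unit vector and the derivatives of $g$ of orders $0,\dots,L$ are bounded by $1$, for an integer $L\ge1$. Each column has its own $g$ and $w$.

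**ReLU decoders.** Here $f(\theta)=\sum_lu_l(w_l^T\theta-b_l)_+$, with any finite number of terms. The $w_l$ are unit vectors, $|b_l|\le\sqrt K$, and $\sum_l|u_l|\le1/(2\sqrt K)$.

| Decoders | Nuclear norm and low degree: $r$ | Exhaustive search: $r_*$ |
|---|---|---|
| Besov | $\varepsilon^{2L'/(2L'+K)}$ | $\varepsilon^{2L/(2L+K)}$ |
| Single-index | $\varepsilon^{2L/(2L+K)}$ | $\varepsilon^{2L/(2L+1)}$ |
| ReLU | $\varepsilon^{3/(K+3)}$ | $\{\varepsilon\log(1/\varepsilon)\}^{1/2}$ |

**Theorem 5.** *For each row of the table and $\varepsilon\le c$, we have $\operatorname{Risk}(\widehat M)\le Cr$, and some estimator has risk at most $Cr_*$. Every estimator of degree $D\geq 1$ has risk at least $cr$ in each of the following cases:*

*(a) the responses are binary and $D\le n^{3/2}/N$;*

*(b) the responses are of either type, the exponent in $r$ exceeds $1/2$, and $D\le\varepsilon^{-c}$.*

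The proof is in Appendix E. The exponent condition in (b) always holds for Besov decoders. So, with Gaussian noise, measuring derivatives in $L^\tau$ opens a polynomial gap between the linear and minimax rates, and low-degree estimators cannot close any of it.

In the other two rows, $r_*$ has an exponent that is free of $K$, while the exponent of $r$ tends to zero as $K$ grows. For single-index decoders, $r$ is the rate that Xiang et al. (2021) obtained for all smooth functions of $K$ variables. Our lower bound uses only single sinusoids. It therefore applies to every class lying between those sinusoids and the full smoothness class.

## 6. Discussion

Our results offer an explanation for the effectiveness of the nuclear norm that does not require the structure to be essentially linear. The decoders may have a great deal of non-linear structure, and exhaustive search can use it. Under the priors in Theorem 2, however, low-degree estimators recover almost none of it.

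This also bears on the proposal of Xiang et al. (2021) to estimate the embedding itself. An embedding accurate enough to make wavelet thresholding effective would lead to a rate better than $r$ for Besov decoders. Theorem 5 is evidence that no efficient method supplies one in the worst case.

There are several limitations. The bounds concern worst-case risk, so non-linear methods may still help on particular matrices. The constants depend on the aspect ratio. For Gaussian responses and $R(\varepsilon)\gg\sqrt\varepsilon$, our bounds do not match. In that regime the squared responses can carry additional information about the embedding, and the best efficient rate is not determined here.

# Supplementary Materials

## A. Deriving the Consistency

We use two published results. Let $Y=\sum_ty_tX_t$.

The first is Theorem 1 of Koltchinskii, Lounici and Tsybakov (2011). If $\lambda\ge2\|Y-qM\|_{op}/N$, then the loss of the minimizer of (2.2) is at most

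$$\ell(M',M)+\Big(\frac{1+\sqrt2}2\Big)^2\lambda^2np\operatorname{rank}(M')\qquad\text{for every }M'. \tag{A.1}$$

The second is Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), applied to the symmetric dilation. If an $n\times p$ matrix $Z$ has independent centered entries, bounded by $b$ and with variances at most $v$, then

$$\mathrm P\big(\|Z\|_{op}>C\sqrt{v\bar n}+u\big)\le2\bar n\exp\{-u^2/(Cb^2)\}\qquad\text{for }u>0. \tag{A.2}$$

*Proof of Lemma 1.* Fix $M$, and first let the sample size be Poisson with mean $N$. The entries $Y_{ij}$ are then independent, with mean $qm_{ij}$ and variance at most $2q$. They also satisfy $\mathrm Ee^{\pm Y_{ij}}\le\exp(qe^{3/2})\le C$.

Truncate them at $C\log\bar n$. This leaves $Y$ unchanged with probability at least $1-\bar n^{-4}$, and it moves each mean by at most $\bar n^{-4}$. Since $q\bar n\ge\log^3\bar n$, (A.2) gives $\|Y-qM\|_{op}\le C\sqrt{q\bar n}$ outside an event of probability $C\bar n^{-4}$. Conditioning on the sample size being $N$ multiplies this probability by at most $e\sqrt N\le e\bar n$.

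Hence (A.1) applies with probability at least $1-C\bar n^{-3}$, and $\lambda^2np=C_0^2\varepsilon$. Clipping cannot increase the loss and keeps it at most $4$. As $\varepsilon\ge1/\bar n$,

$$\mathrm E\{\ell(\widehat M,M)\mid M\}\le\ell(M',M)+C\varepsilon\{1+\operatorname{rank}(M')\}.$$

Let $g_j$ be the projection of $f_j$ on $\mathcal V$. Set $m'_{ij}=g_j(\theta_i)$ if $\theta_i\ne\theta_0$, and $m'_{ij}=f_j(\theta_0)$ otherwise. Then $\operatorname{rank}(M')\le d+1$, and (2.1) gives $\mathrm E\,\ell(M',M)\le(A/p)\sum_j\|f_j-g_j\|_2^2$. ∎

*Proof of Theorem 1.* Let $\nu$ be the empirical distribution of the coefficient vectors of $f_1,\dots,f_p$. Apply Lemma 1 to the span of the finitely many $\psi_k$ with $\mathrm E_\nu\beta_k^2>\varepsilon$. The resulting bound is at most $C\sum_k\min\{\mathrm E_\nu\beta_k^2,\varepsilon\}+C\varepsilon$. ∎

## B. Deriving the Computational Lower Bound

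The proof of Theorem 2 has three steps. Moments of the signal are indexed by graphs, and we first bound the moments of graphs that have no cut vertex. Next, we control the remaining graphs by removing some rows and columns from the prior. Finally, we convert the moment bounds into a bound for all polynomials.

Define

$$\eta=\frac1{4A_1^2},\qquad\Lambda^2=\frac\eta{4q\bar n},\qquad\Gamma=\frac1{4D\sqrt\zeta},\qquad s^2=\min\Big\{1,\frac{\Lambda^2}{A_1\varepsilon},\frac{\Gamma^2}{B^2},\frac{\Lambda\Gamma}{A_1r}\Big\}.$$

Since $q\bar n\le\kappa/\varepsilon$, we have $\Lambda^2\ge c\varepsilon$, and hence $s^2r\ge c\,r_D$.

Let $\Omega_1=([0,1]^K,\mu)$, and let $\Omega_2$ be the probability space of the random function in Condition 2. Define the kernel $W(\theta,f)=W(f,\theta)=sf(\theta)$. Write $\|W\|_{op}$ for the norm of its integral operator between $L^2(\Omega_1)$ and $L^2(\Omega_2)$. By Condition 2,

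$$\|W\|_{op}\le\Lambda,\qquad\sup_x\int W(x,x')^2dx'\le\Lambda\Gamma,\qquad\sup|W|\le\Gamma. \tag{B.1}$$

Here $x$ ranges over either space and $x'$ over the other.

A *graph* is a multigraph whose vertices are row or column indices and whose edges join rows to columns. It is specified by its vertex set and its edge multiplicities. Edges and degrees are counted with multiplicity. For a connected graph $G$ with $|G|$ vertices and $e(G)$ edges, put $\chi(G)=e(G)-|G|+1$. Each vertex $v$ carries a variable $x_v$, which lies in $\Omega_1$ for a row and in $\Omega_2$ for a column.

### B.1 Graphs Without a Cut Vertex

Mingo and Speicher (2012) bounded sums indexed by graphs by orienting the graph and composing operators. The next lemma follows that idea. It uses all three norms in (B.1), which gives a bound with no dependence on the size of the latent spaces.

**Lemma 3.** *Let $H$ be a connected graph with at least two edges and no cut vertex, and let $o$ be a vertex of $H$. For each $v\ne o$, let $g_v$ be a function of $x_v$ with values in the unit ball of a Euclidean space. Then, for every $x_o$,*

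$$\Big|\int\prod_{uv\in E(H)}W(x_u,x_v)\ \bigotimes_{v\ne o}g_v(x_v)\ \prod_{v\ne o}dx_v\Big|\le\Lambda^{|H|-1}\Gamma^{\chi(H)}. \tag{B.2}$$

*Proof.* For $h\ge2$, (B.1) gives $\sup_x\int|W(x,x')|^hdx'\le\Lambda\Gamma^{h-1}$. This proves the lemma when $|H|=2$. By Schur's test, it also shows that the entrywise power $W^h/\Gamma^{h-1}$ satisfies (B.1). We may thus replace $h$ parallel edges by one edge carrying that kernel. This extracts a factor $\Gamma^{h-1}$ and lowers $\chi$ by $h-1$.

It remains to treat a simple 2-connected graph with $k\ge3$ vertices, in which each edge has its own kernel satisfying (B.1). Put $\rho=\sqrt{\Lambda\Gamma}$.

*Ordering the vertices.* By the $st$-numbering theorem (Lempel, Even and Cederbaum, 1967), there is an ordering $v_1=o,v_2,\dots,v_k$ in which $v_k$ is adjacent to $o$, and each of $v_2,\dots,v_{k-1}$ has both an earlier and a later neighbor. Direct the edge $v_ko$ toward $o$, and direct every other edge from its earlier to its later endpoint.

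Every vertex other than $o$ now has an outgoing edge and an incoming edge from an earlier vertex. Call its earliest in-neighbor its *parent*. Let $d_l$ be the out-degree of $v_l$, and let $n_l$ be its number of children. Then $\sum_ld_l=e(H)$ and $\sum_ln_l=k-1$.

*Integrating in order.* Fix $x_o$. Form the product of the kernels on all edges leaving $v_1,\dots,v_l$, and multiply it by $g_{v_2}\otimes\dots\otimes g_{v_l}$. Let $F_l$ be the integral of this expression over $x_{v_2},\dots,x_{v_l}$. It is a function of the variables of those vertices after $v_l$ whose parent is among $v_1,\dots,v_l$. Let $\|F_l\|$ be its $L^2$ norm in these variables. The left side of (B.2) is $\|F_k\|$, and $\|F_1\|\le\rho^{n_1}$ with $n_1=d_1$.

We claim that, for $l\ge2$,

$$\|F_l\|\le\Lambda\,\rho^{n_l-1}\,\Gamma^{d_l-n_l}\,\|F_{l-1}\|. \tag{B.3}$$

Tensoring with $g_{v_l}$ does not increase the norm, so we need only account for the edges leaving $v_l$.

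Suppose that $n_l\ge1$, and single out one child $w$. Each edge to a vertex that is not a child costs at most $\Gamma$. Each edge to a child other than $w$ introduces a new variable, and costs at most $\rho$ in $L^2$. The function obtained so far does not involve $x_w$. Multiplying it by the kernel of $v_lw$ and integrating over $x_{v_l}$ therefore applies an operator of norm at most $\Lambda$, for each coordinate and each value of the other variables. This gives (B.3).

Suppose that $n_l=0$. Bound all but one of the outgoing kernels by $\Gamma$, and apply the Cauchy–Schwarz inequality in $x_{v_l}$ to the remaining one. The cost is $\rho\Gamma^{d_l-1}=\Lambda\rho^{-1}\Gamma^{d_l}$, which is again (B.3).

Multiply these bounds over $l$. The exponent of $\rho$ is $\sum_ln_l-(k-1)=0$. The exponent of $\Lambda$ is $k-1$, and that of $\Gamma$ is $e(H)-k+1$. ∎

### B.2 Constructing the Prior

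Lemma 3 does not extend to graphs with bridges. For instance, (B.1) allows a rare type of row to have an unusually large mean. We will remove such types. Removing them changes the moments that determine which types are unusual, so we define the removal by a fixed point.

Let $\Omega$ be the disjoint union of $\Omega_1$ and $\Omega_2$, and let $a:\Omega\to[0,1/2]$. For a connected graph $G$ containing $o$, define

$$w(G)=(4q)^{|G|-1}\zeta^{\chi(G)},\qquad T_o(G;x_o)=\int\prod_{uv\in E(G)}W(x_u,x_v)\prod_{v\ne o}a(x_v)\,dx_v .$$

Both are $1$ for the graph consisting of $o$ alone. Put

$$Z_d(x)=\sum_{G\ni o,\ e(G)\le d}w(G)\,T_o(G;x)^2,$$

where the sum is over connected graphs. Here $o$ is any row if $x\in\Omega_1$ and any column if $x\in\Omega_2$. By symmetry, the choice does not matter. Let $\Phi_a(x)$ be the part of $Z_{D+1}(x)$ that comes from graphs in which $o$ has degree one.

**Lemma 4.** *There is a function $a:\Omega\to[0,1/2]$ such that $a^2Z_{D+1}\le1$ everywhere, and $\int(1-2a)\le\eta$ on each of $\Omega_1$ and $\Omega_2$.*

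*Proof. The fixed point.* Consider the map $a\mapsto\frac12(1-\Phi_a)_+$ on the convex, weakly compact set $\{a\in L^2(\Omega):0\le a\le1/2\}$.

If a sequence in this set converges weakly, so do its tensor powers, as one sees by testing against product functions. Each $T_o(G;x)$ then converges for every $x$. Since $\Phi_a$ is a finite sum, dominated convergence shows that the images converge in $L^2$ norm. The map is therefore continuous and has relatively compact range. Schauder's theorem gives a fixed point. After changing it on a null set,

$$a=\tfrac12(1-\Phi_a)_+\quad\text{everywhere}. \tag{B.4}$$

*The bound on $Z_d$.* We show by induction that $a^2Z_d\le1$ for $d\le D+1$. The argument resembles the convergence proof for cluster expansions (Kotecký and Preiss, 1986). The claim holds for $d=0$, since $Z_0=1$. Suppose it holds for $d-1$.

A *branch* of $G$ is the subgraph induced by $o$ together with one component of $G-o$. A connected graph containing $o$ is determined by its set of branches, and both $w$ and $T_o$ multiply over branches. In a branch, $o$ belongs to exactly one block $H$, where a block is a maximal connected subgraph without a cut vertex. Branches in which $H$ is a single edge are counted by $\Phi_a$.

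Let $\Psi(x)$ be the sum of $wT_o^2$ over all other possible branches with at most $d$ edges. Using $1+z\le e^z$,

$$Z_d\le\exp(\Phi_a+\Psi). \tag{B.5}$$

A branch counted by $\Psi$ consists of its block $H$ and, for each $v\in H$ other than $o$, a connected graph $G_v\ni v$ with at most $d-1$ edges. Its weight is $w(H)\prod_vw(G_v)$. Define the vector

$$g_v(x)=a(x)\Big(\sqrt{w(G_v)}\,T_v(G_v;x)\Big)_{G_v},$$

indexed by all connected graphs containing $v$ with at most $d-1$ edges. Then $|g_v|^2=a^2Z_{d-1}\le1$.

The total contribution of the branches with block $H$ is at most $w(H)$ times the square of the left side of (B.2). Indeed, that square sums over all tuples $(G_v)$, including those that overlap. By Lemma 3,

$$\Psi\le\sum_Hw(H)\,\Lambda^{2(|H|-1)}\Gamma^{2\chi(H)}.$$

We now count the blocks $H\ni o$ with at least two edges, $k$ vertices and $\chi(H)=\chi$. Such a graph has no bridge. It can therefore be built from $o$ by adding $\chi$ ears, each a path with new interior vertices and with its ends, possibly equal, among the existing vertices. There are at most:

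- $\binom{k+\chi-2}{\chi-1}\le2^{k+\chi-2}$ choices for the lengths of the ears;
- $k^{2\chi}$ choices for their ends;
- $\bar n^{k-1}$ choices for the labels of the new vertices.

Also $k\le e(H)\le D+1\le2D$. Since $4q\bar n\Lambda^2=\eta\le1/4$ and $8D^2\zeta\Gamma^2=1/2$,

$$\Psi\le\frac12\sum_{k\ge2}(2\eta)^{k-1}\sum_{\chi\ge1}(8D^2\zeta\Gamma^2)^\chi\le1.$$

By (B.4) and (B.5), $a^2Z_d\le\frac14(1-\Phi_a)_+^2e^{\Phi_a+1}\le e/4<1$. This completes the induction.

*The removed mass.* A graph counted by $\Phi_a$ consists of an edge $ov$ and a connected graph $G_v\ni v$ with at most $D$ edges. Its weight is $4q\,w(G_v)$. Its function $T_o(G;\cdot)$ is the image of $aT_v(G_v;\cdot)$ under the operator $W$. There are at most $\bar n$ choices of $v$. Hence, on each space,

$$\int(1-2a)\le\int\Phi_a\le4q\bar n\Lambda^2\sup(a^2Z_D)\le\eta .\qquad ∎$$

We can now define the prior. Independently for each vertex $v$, draw $x_v$ from its space and declare $v$ *active* with probability $a(x_v)$.

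- An active row has $\theta_i=x_i$, and an inactive row has $\theta_i=\theta_0$.
- An active column has $f_j=sf$, where $f$ is the function it drew. An inactive column has $f_j=0$.

This prior satisfies (2.1), and its decoders lie in $\mathcal F$. We have $m_{ij}=W(x_i,x_j)$ if both vertices are active, and $m_{ij}=0$ otherwise.

Since $4a(x)a(x')\ge1-\{1-2a(x)\}-\{1-2a(x')\}$, Lemma 4 and Condition 2 give

$$\mathrm E\,m_{ij}^2\ge\frac{s^2}4\Big(\frac r{A_1}-2\eta A_1r\Big)=\frac{s^2r}{8A_1}\ge c\,r_D. \tag{B.6}$$

### B.3 Low-degree Lower Bounds

We use the dual method of Sohn and Wein (2025). The certificate below adapts the one they constructed for the planted submatrix model.

*Proof of Theorem 2.* The first part of (4.1) is (B.6). For the second, fix an entry $(i,j)$ and condition on $X_1,\dots,X_N$.

*A basis.* For binary responses, let $h_\alpha=\prod_ty_t^{\alpha_t}$ with $\alpha\in\{0,1\}^N$. For Gaussian responses, let $h_\alpha$ be the product of orthonormal Hermite polynomials of degrees $\alpha_t$ in $y_t$, with $\alpha\in\{0,1,2,\dots\}^N$. In both cases, the $h_\alpha$ with $|\alpha|\le D$ span the polynomials of degree at most $D$. They are orthonormal when the responses involved have mean zero, and

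$$\mathrm E(h_\alpha\mid M)=\prod_t\langle X_t,M\rangle^{\alpha_t}\big/\sqrt{\alpha!}.$$

Let $G_\alpha$ be the graph with $\alpha_t$ edges at the position of $X_t$ for each $t$, and one additional edge $ij$. For a graph $G$, put $T(G)=\mathrm E\prod_{uv\in E(G)}m_{uv}$. Then

$$b_\alpha:=\mathrm E(m_{ij}h_\alpha)=T(G_\alpha)/\sqrt{\alpha!}.$$

*The certificate.* Let $\mathcal C$ be the set of $\alpha$ with $|\alpha|\le D$ for which $G_\alpha$ is connected. Let $\mathcal E_\alpha$ be the event that all vertices of $G_\alpha$ are inactive, so that $\mathrm P(\mathcal E_\alpha)\ge2^{-|G_\alpha|}$. Define

$$U_{ij}=\sum_{\alpha\in\mathcal C}b_\alpha h_\alpha\frac{\mathbf 1(\mathcal E_\alpha)}{\mathrm P(\mathcal E_\alpha)}.$$

We claim that $\mathrm E(U_{ij}h_\beta)=\mathrm E(m_{ij}h_\beta)$ whenever $|\beta|\le D$. Write $\beta=\beta'+\beta''$, where $\beta'\in\mathcal C$ is the part lying in the component of $G_\beta$ that contains $ij$. The two parts involve disjoint sets of vertices, so $\mathrm E(m_{ij}h_\beta)=b_{\beta'}\mathrm Eh_{\beta''}$.

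Given $\mathcal E_\alpha$, the responses at positions touching a vertex of $G_\alpha$ have mean zero. They are independent of each other and of all remaining responses. Thus $\mathrm E(h_\alpha h_\beta\mid\mathcal E_\alpha)$ vanishes unless $\beta$ agrees with $\alpha$ at all these observations, which happens exactly when $\alpha=\beta'$. In that case it equals $\mathrm Eh_{\beta''}$. This proves the claim.

For every polynomial $g$ of degree at most $D$, it follows that

$$\mathrm E(g-m_{ij})^2=\mathrm Em_{ij}^2-2\mathrm E(U_{ij}g)+\mathrm Eg^2\ge\mathrm Em_{ij}^2-\mathrm EU_{ij}^2. \tag{B.7}$$

Distinct terms of $U_{ij}$ are orthogonal, because on $\mathcal E_\alpha\cap\mathcal E_{\alpha'}$ all responses involved have mean zero. Therefore

$$\mathrm EU_{ij}^2\le\sum_{\alpha\in\mathcal C}2^{|G_\alpha|}\,T(G_\alpha)^2/\alpha!. \tag{B.8}$$

*Averaging over the observed positions.* Fix a connected graph $G$ containing the edge $ij$. Remove one copy of $ij$, and let $d_e\ge1$ be the multiplicities of the remaining distinct edges $e$. There are at least $|G|-2$ such edges, and $\sum_ed_e=|G|-2+\chi(G)$.

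The expected number of ways to choose, for every $e$, a set of $k_e$ observations at position $e$ is at most $\prod_eq^{k_e}/k_e!$. For binary responses we need $k_e=d_e$, which gives at most $q^{|G|-2+\chi(G)}$.

For Gaussian responses, we sum over $k_e\ge1$ and over positive degrees that add up to $d_e$, with weight $1/\alpha!$. The factor for $e$ is at most the coefficient of $z^{d_e}$ in $\sum_{k\ge1}q^k(e^z-1)^k/k!$. This is at most $q\,\mathrm{Bell}(d_e)/d_e!\le q$, where $\mathrm{Bell}(d)$ counts the partitions of a set of size $d$. In both cases,

$$\mathrm E\sum_{\alpha:\,G_\alpha=G}\frac1{\alpha!}\le q^{|G|-2}\zeta^{\chi(G)}.$$

Now take the expectation of (B.8) and sum over $j$. A graph containing $i$ is counted for at most $|G|-1$ values of $j$, and $(k-1)2^k\le4^{k-1}$ for $k\ge2$. Also, $T(G)^2\le\int a(x)^2T_i(G;x)^2dx$ by Jensen's inequality. By Lemma 4,

$$\sum_{j=1}^p\mathrm EU_{ij}^2\le\frac1q\sum_{G\ni i,\ e(G)\le D+1}w(G)T(G)^2\le\frac1q\int_{\Omega_1}a^2Z_{D+1}\le\frac1q .$$

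The average of $\mathrm EU_{ij}^2$ over all entries is thus at most $1/(pq)=n/N\le\varepsilon$. Averaging (B.7) proves (4.1). ∎

## C. Proof of Lemma 2

Write $R=R(\varepsilon)$. We modify a nearly optimal distribution in (2.3) in three steps.

*Symmetrizing and shrinking.* Choose $\nu$ and finitely many groups of indices whose contribution to (2.3) is at least $R/2$. Set all other coordinates to zero. Apply independent random signs to the coordinates, and a uniform random permutation within each group. The sum does not decrease, since $\min\{\cdot,\varepsilon\}$ is concave. Then shrink each group until its variances are at most $\varepsilon$.

We obtain a finitely supported distribution on $\mathcal B$ with second moment matrix $\operatorname{diag}(\sigma_k^2)$. The $\sigma_k^2$ are constant on groups, each is at most $\varepsilon$, and $R/2\le\sum_k\sigma_k^2\le R$.

*Bounding the norm.* Let $\omega(\beta)=\max\{1,\|\beta\|_2^2/R\}$ and $z=\mathrm E\,\omega(\beta)\in[1,2]$. Reweight the distribution by $\omega/z$, and replace $\beta$ by $\beta/\sqrt{\omega(\beta)}$. The second moment matrix becomes $\operatorname{diag}(\sigma_k^2)/z$. The corresponding random function $\phi\in\mathcal F$ satisfies

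$$\|\phi\|_2^2\le R,\qquad\mathrm E\|\phi\|_2^2\ge R/4,\qquad\mathrm E\phi(\theta)^2\le AR,\qquad\mathrm E\langle\phi,g\rangle^2\le\varepsilon\|g\|_2^2.$$

The third bound uses Condition 1(ii).

*Creating a common zero.* Fix any $\theta_0$, and let $\phi'$ be an independent copy of $\phi$. Choose $u,v$, depending on $(\phi,\phi')$, with $u^2+v^2=1$ and $u\phi(\theta_0)+v\phi'(\theta_0)=0$. Put $f=(u\phi+v\phi')/2$. By Condition 1(i), $f\in\mathcal F$.

Every linear functional $Q$ satisfies $Q(f)^2\le\{Q(\phi)^2+Q(\phi')^2\}/4$. This gives all the second moment upper bounds in Condition 2. For the lower bound,

$$4\|f\|_2^2\ge\min\{\|\phi\|_2^2,\|\phi'\|_2^2\}-|\langle\phi,\phi'\rangle|\ge\|\phi\|_2^2\|\phi'\|_2^2/R-|\langle\phi,\phi'\rangle|.$$

We have $\mathrm E\langle\phi,\phi'\rangle^2\le\varepsilon R\le(R/32)^2$. Hence $4\mathrm E\|f\|_2^2\ge R/16-R/32$, and $\mathrm E\|f\|_2^2\ge R/128$. ∎

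## D. Proof of Theorem 4

*The class.* Let $\omega=n^{-2\delta/3}$ and $J=\lceil\omega/\varepsilon\rceil$, and split $[0,1]$ into $J$ equal cells. Let $\mathcal F$ consist of the functions that are constant on cells and satisfy $|f|\le1$ and $\int|f|\le\omega$. Condition 1 holds with the normalized cell indicators as a single group. The indicator of a uniformly random set of $\lfloor\omega J\rfloor$ cells has $\mathrm E\beta_k^2\asymp\omega/J\asymp\varepsilon$. Thus $R(\varepsilon)\ge c\omega$.

*Estimating distances.* Split the sample into three parts of size $N'=\lfloor N/3\rfloor$. From each, form the unbiased estimate $V^{(l)}=(n^2/N')\sum y_tX_t$. Put $k=N'/n$. Writing $M_i$ for row $i$, estimate $d_{ii'}=\|M_i-M_{i'}\|^2/n$ by

$$\hat d_{ii'}=\big\langle V^{(1)}_i-V^{(1)}_{i'},\ V^{(2)}_i-V^{(2)}_{i'}\big\rangle\big/n .$$

All the concentration bounds below hold simultaneously with probability at least $1-C/n$, by Bernstein's inequality and union bounds.

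In the first part, every row is sampled at most $2k$ times and every entry at most $C\log n$ times. So $v=V^{(1)}_i-V^{(1)}_{i'}$ satisfies $\|v\|_\infty\le C(n/k)\log n$ and $\|v\|^2\le C(n^2/k)\log n$.

Given the first part, $\hat d_{ii'}$ is a sum of independent terms bounded by $\|v\|_\infty/k$, with total variance at most $2\|v\|^2/(nk)$. Its conditional mean is $\langle v,M_i-M_{i'}\rangle/n$, which is within $C\sqrt{\log n/k}$ of $d_{ii'}$. Since $k\asymp n^{1/2+\delta}$,

$$\max_{i,i'}|\hat d_{ii'}-d_{ii'}|\le\Delta:=Cn^{-\delta}\log n.$$

Let $S_i=\{i':\hat d_{ii'}\le\Delta\}$. This set contains all rows in the same cell as row $i$. If $\bar m_{ij}$ is the average of $m_{i'j}$ over $S_i$, then $n^{-1}\sum_j(\bar m_{ij}-m_{ij})^2\le2\Delta$.

*Thresholding.* Put $z_i=\log n/(q|S_i|)$. The average of $V^{(3)}_{i'j}$ over $S_i$ is within $C(\sqrt{z_i}+z_i)$ of $\bar m_{ij}$. Soft-threshold it at this level and clip it to $[-1,1]$, and call the result $\tilde m_{ij}$. As $|\bar m_{ij}|\le1$, we have $|\tilde m_{ij}-\bar m_{ij}|\le C\min\{|\bar m_{ij}|,\sqrt{z_i}\}$. Hence

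$$(\tilde m_{ij}-m_{ij})^2\le C(\bar m_{ij}-m_{ij})^2+C|m_{ij}|\sqrt{z_i}.$$

Let $n_I$ be the number of rows in cell $I$. For each column,

$$\frac1n\sum_i|m_{ij}|\sqrt{z_i}\le\frac1n\sqrt{\frac{\log n}q}\ \sum_I|f_j(I)|\sqrt{n_I}.$$

We have $\sum_I|f_j(I)|\le\omega J$. Also $\mathrm En_I\le An/J$, except for the cell containing $\theta_0$, where $n_I\le n$. The expectation of the right side is therefore at most

$$C\big(\omega\sqrt{J\varepsilon}+\sqrt\varepsilon\big)\sqrt{\log n}\le Cn^{-\delta}\sqrt{\log n}.$$

The exceptional event contributes at most $C/n$, so the risk is at most $C\Delta$. ∎

## E. Proof of Theorem 5

For each class we verify Condition 2 with the stated $r$ and with $B\le C\varepsilon^{c_1}$ for some $c_1>0$. Then $r_D\ge cr$. This follows from (4.2) in case (a), and from the definition of $r_D$ in case (b). Since $r/\varepsilon\to\infty$, Theorem 2 gives the lower bounds.

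*Besov decoders.* As $\tau<2$, we have $\|\beta_{l\cdot}\|_2\le c_02^{-lL'}$. Choose $l$ with $2^{-l(2L'+K)}\asymp\varepsilon$. Lemma 1, applied to the levels up to $l$, gives the upper bound.

For Condition 2, take $f=c_02^{-lL'}\psi_{lk}$, with $k$ uniform among the wavelets of level $l$ that vanish at a fixed $\theta_0$. There are at least $c2^{lK}$ of them. Then $\|f\|_2^2\asymp r$, $\mathrm Ef(\theta)^2\le Cr$ and $B\le C2^{-l(L'-K/2)}$. Bessel's inequality gives (iii).

*Single-index decoders.* Choose an integer $J$ with $J^{-(2L+K)}\asymp\varepsilon$. Piecewise Taylor approximation on $J^K$ cubes has uniform error at most $CJ^{-L}$, so Lemma 1 gives the upper bound.

For Condition 2, take $f=cJ^{-L}\sin(2\pi k^T\theta)$, with $k$ uniform on $\{1,\dots,J\}^K$ and $\theta_0=0$. These functions belong to the class and are orthogonal. Thus (i)–(iii) hold with $B=cJ^{-L}$.

*ReLU decoders.* Choose $h\asymp\varepsilon^{1/(K+3)}$ with $1/h$ an integer, and split $[0,1]^K$ into cubes of side $h$. A unit $(w^T\theta-b)_+$ is affine on every cube that its hyperplane misses. The other cubes have total volume at most $Ch$, and on them the unit is at most $Ch$. By the triangle inequality, every decoder is within $Ch^{3/2}$ in $L^2$ of the piecewise affine functions. Lemma 1 gives $\operatorname{Risk}(\widehat M)\le C(h^3+h^{-K}\varepsilon)\le Cr$.

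For Condition 2 we use ridgelets, in the sense of Candès (1999). Let

$$\varphi(u)=\sum_{l=0}^{K+2}(-1)^l\binom{K+2}l(u-l)_+ .$$

This function is non-zero and continuous, and it vanishes outside $(0,K+2)$. Its Fourier transform has modulus $|1-e^{-\mathrm i\xi}|^{K+2}/\xi^2$, so $|\hat\varphi(\xi)|^2\le C|\xi|^{K-1}$.

Let $\theta_0$ be the center of the cube. Draw $w$ uniformly from the unit sphere and, independently, $b$ uniformly from $[0,1/8]$. Put

$$f(\theta)=c\,h\,\varphi\big(\{w^T(\theta-\theta_0)-b\}/h\big).$$

For small $c$ and $(K+2)h\le1/8$, this is a ReLU decoder with $f(\theta_0)=0$ and $\sup|f|\le Ch$. Hyperplanes within distance $1/4$ of $\theta_0$ cut the cube in sections whose volume lies between two constants. Hence $\|f\|_2^2\asymp h^3\asymp r$. Integrating over $b$ gives $\mathrm Ef(\theta)^2\le Ch^3$.

Finally, extend $g\in L^2(\mu)$ by zero to $\mathbb R^K$. Plancherel's identity in $b$, followed by polar coordinates, gives

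$$\mathrm E\langle f,g\rangle^2\le Ch^4\iint|\hat\varphi(h\xi)|^2|\hat g(\xi w)|^2d\xi\,dw\le Ch^{K+3}\iint|\xi|^{K-1}|\hat g(\xi w)|^2d\xi\,dw\le C\varepsilon\|g\|_2^2 .$$

*Exhaustive search.* Let $\mathcal N$ be a finite set of at least two matrices with entries in $[-1,1]$. Least squares over $\mathcal N$ has expected loss at most

$$C\Big\{\min_{M'\in\mathcal N}\ell(M',M)+\frac{\log|\mathcal N|}N\Big\}.$$

This is the standard oracle inequality for a finite class. It follows from a union bound, because the excess squared error of $M'$ on one observation has mean $\ell(M',M)$ and satisfies Bernstein's moment condition with variance $C\ell(M',M)$.

The Besov class has a $\delta$-net in the supremum norm with log-cardinality at most $C\delta^{-K/L}$ (Edmunds and Triebel, 1996, Section 3.3). For the single-index class, covering $g$ and $w$ separately gives $C\delta^{-1/L}$. Both classes are uniformly Hölder continuous, so each $\theta_i$ can be rounded to a grid with log-cardinality $C\log(1/\delta)$. The risks are thus at most $C(\delta^2+\varepsilon\delta^{-K/L})$ and $C(\delta^2+\varepsilon\delta^{-1/L})$, respectively. Optimizing over $\delta$ gives $Cr_*$.

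For ReLU decoders we use Maurey's sampling argument (see Barron, 1993). Each column is within mean square $C/k$ of an average of $k$ terms, each of which is zero or a signed unit divided by $2\sqrt K$. Round the parameters of these units, and the $\theta_i$, to precision $1/k$. This gives $\log|\mathcal N|\le C\bar nk\log k$ and risk at most $C(1/k+\varepsilon k\log k)$. Taking $k\asymp\{\varepsilon\log(1/\varepsilon)\}^{-1/2}$ gives $Cr_*$. ∎

## References

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability 44*, 2479–2506.

Bangachev, K. and G. Bresler (2025). Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory 39*, 930–945.

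Candès, E. J. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis 6*, 197–218.

Carpentier, A. and N. Verzelen (2026). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics 43*, 177–214.

Chin, B., E. Mossel, Y. Sohn, and A. S. Wein (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

Donoho, D. L. and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics 26*, 879–921.

Donoho, D. L., R. C. Liu, and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics 18*, 1416–1437.

Edmunds, D. E. and H. Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Fan, J. and J. Cheng (2018). Matrix completion by deep matrix factorization. *Neural Networks 98*, 34–41.

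Fu, D., C. Jones, Y. Sohn, and A. S. Wein (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics 39*, 2302–2329.

Kotecký, R. and D. Preiss (1986). Cluster expansion for abstract polymer models. *Communications in Mathematical Physics 103*, 491–498.

Lempel, A., S. Even, and I. Cederbaum (1967). An algorithm for planarity testing of graphs. In *Theory of Graphs*, pp. 215–232. Gordon and Breach.

Li, Y., D. Shah, D. Song, and C. L. Yu (2019). Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. *IEEE Transactions on Information Theory 66*, 1760–1784.

Luo, Y. and C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics 52*. arXiv:2308.15728.

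Mingo, J. A. and R. Speicher (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis 262*, 2272–2288.

Parhi, R. and R. D. Nowak (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory 69*, 1125–1140.

Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics 50*, 1833–1858.

Sohn, Y. and A. S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Udell, M. and A. Townsend (2019). Why are big data matrices approximately low rank? *SIAM Journal on Mathematics of Data Science 1*, 144–160.

Xiang, Y., T. Zhang, X. Wang, A. Shojaie, and N. Simon (2021). On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874.
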